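\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathsf{OPT}}
\DeclareMathOperator{\mass}{mass}
\DeclareMathOperator{\cost}{cost}

\begin{document}
\title{Scheduling with Predictions, Job Lengths and Release Dates Is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classifier can flag the urgent cases on a radiology worklist, but the true urgency of a case emerges only after part of it has been read. Cho, Henderson and Shmoys modeled this as a single-machine problem. They proved that a threshold rule minimizes expected weighted completion time when all jobs have unit length and are present at the outset.

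We show that the problem is PSPACE-complete when jobs have individual lengths and release dates, known in advance, and may be preempted at any time. This holds with two urgency classes and independent jobs, for every fixed rational choice of model parameters with positive error rates that places the threshold strictly between the two posterior probabilities of urgency. The same construction determines the complexity of a classical problem. Minimizing expected total completion time on one machine with release dates and preemption is PSPACE-complete, even if the processing times are independent and each takes at most two values. Both results hold with polynomially bounded job data. Unless $\mathrm{PSPACE}=\mathrm{MA}$, neither problem admits optimal policies of polynomial circuit size.
\end{abstract}

\newpage
\section{Introduction}

A radiologist who works from machine-generated priorities learns about those priorities by working. A case flagged as urgent may look routine halfway through, and it may then be better to set it aside. Cho, Henderson and Shmoys \cite{chs} captured this in a single-machine model. Each job is urgent or non-urgent and carries a predicted label that may be wrong. Its true type is revealed after a fraction $\alpha$ of it has been processed. For unit-length jobs that are all available at time zero, they found an optimal policy, the \emph{$\beta$-threshold rule}: a job known to be non-urgent is set aside exactly when the next job is urgent with probability greater than an explicit constant $\beta$.

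In a clinic, cases differ in length and reach the worklist throughout the day. There is good reason to hope that a simple rule remains optimal, because on a single machine with preemption, arrivals and uncertainty are each well understood. If processing times are known and weights are equal, the shortest remaining processing time (SRPT) rule is optimal for arbitrary release dates \cite{schrage}. If processing times are independent random variables and there are no release dates, an index rule is optimal \cite{ckw,sevcik}. Cho, Henderson and Shmoys also showed that a weighted form of SRPT is optimal for two classes of unit jobs with known types and arbitrary release dates. This leads to our question: \textit{is there a tractable optimal policy when jobs arrive over time and the scheduler learns about them by serving them?}

We prove that there is none in general, under standard complexity assumptions. We give each job its own length and release date, announce these in advance, and allow preemption at any time. Deciding whether a given expected cost can be achieved is then PSPACE-complete (Theorem~\ref{thm:main}). The reduction does not get to choose the weights, the fraction $\alpha$ or the classifier. It works for all fixed rational values at which the error rates are positive and $\beta$ lies strictly between the two posterior probabilities of urgency. This is the interior of the \emph{hybrid} regime of \cite{chs}, in which predictions are accurate enough to affect whether the threshold rule preempts.

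The construction also applies without weights or predictions. We show that the stochastic counterpart of the problem solved by SRPT, written $1|r_j,pmtn|\E(\sum C_j)$, is PSPACE-complete for independent processing times with at most two values each (Theorem~\ref{thm:sizes}). This problem is solvable in polynomial time if we remove either the randomness or the release dates. For both problems, unlimited precomputation is unlikely to help: unless $\mathrm{PSPACE}=\mathrm{MA}$, optimal policies cannot always be implemented by circuits of polynomial size (Corollary~\ref{cor:circuits}).

A hardness proof has little to work with here. There is one machine, the jobs are independent, and there are no deadlines or precedence constraints. Free preemption removes the usual packing obstacles. Our main idea is to use the backlog as memory. Among jobs of one weight, the scheduler prefers the shortest, so jobs that arrive in decreasing order of length form a stack. Two weights give two stacks. We design arrivals that make the scheduler record the transcript of an interactive proof on both stacks. It must then empty the stacks at different rates, which compares distant parts of the transcript and verifies the proof.

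\paragraph{Related Work}
Shen, Vitercik and Wikum \cite{svw} analyze the model of \cite{chs} with calibrated predictions. Priority queues with imperfect class information are studied by Argon and Ziya \cite{argon} and, in heavy traffic, by Lee, Namkoong and Zeng \cite{lnz}. These papers design and evaluate priority rules. Our concern is the complexity of the optimal policy.

For preemptive stochastic scheduling with arrivals, optimal policies are known under distributional assumptions. Pinedo \cite{pinedo} treats exponential processing times, and the Gittins policy is optimal in steady state under Poisson arrivals (see \cite{scully}). For arbitrary release dates and discrete distributions, Megow and Vredeveld \cite{mv} give a $2$-approximation. The deterministic problem with arbitrary weights is strongly NP-hard \cite{lllr}.

The closest lower bounds in the literature are recent. Moseley, Pruhs, Uetz and Zhou \cite{mpuz} prove \#P-hardness for the expected total completion time of independent two-point jobs, scheduled nonpreemptively on parallel machines. Hwang \cite{hwang} proves \#P-hardness for Bernoulli jobs on two machines. Earlier PSPACE-hardness results use more structure, such as precedence constraints \cite{games}, packing constraints \cite{dgv}, or projects that change state while unattended \cite{pt}. To our knowledge, ours are the first PSPACE-hardness results for a min-sum objective with independent jobs on a single machine.

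Several of our tools are borrowed. Games against nature are due to Papadimitriou \cite{games}, and interactive proofs are used to obtain gaps for such games in \cite{cfls}. Jobs with weight proportional to length, and streams of short jobs that occupy the machine, are standard in scheduling reductions \cite{lllr,elements}. Baker and Book \cite{bakerbook} showed that two stacks, each filled once and emptied once, can verify a computation. Our task is to make a scheduler carry out such a verification, although it has no finite control and every one of its jobs may be mislabeled.

Section~\ref{sec:formulation} defines the two problems. Section~\ref{sec:stacks} states the main theorem and builds the two-stack verifier, and Section~\ref{sec:analysis} realizes the verifier with jobs. Section~\ref{sec:extensions} treats random processing times and the size of optimal policies. Section~\ref{sec:discussion} describes what remains open.

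\section{Problem Formulation}\label{sec:formulation}

\paragraph{Problem Data}
Each job $j$ has an integer release date $r_j\geq0$, an integer length $p_j\geq1$, and a predicted label in $\{0,1\}$. Label $0$ means that the job is predicted to be urgent. A job with label $i$ is truly urgent with probability $q_i$, independently of all other jobs. Its weight $w_j$ is $\omega_0$ if it is urgent and $\omega_1$ otherwise, where $\omega_0>\omega_1>0$. The type is revealed when the job has received $\alpha p_j$ units of service, where $0<\alpha<1$ and $\alpha p_j$ is an integer. From then on we call the job \emph{revealed}.

The parameters $\omega_0,\omega_1,\alpha,q_0,q_1$ are fixed rationals. The threshold of \cite{chs} is
$$\beta=\frac{\alpha}{1-\alpha}\cdot\frac{\omega_1}{\omega_0-\omega_1}.$$

\begin{assumption}\label{asm:hybrid}
$0<q_1<\beta<q_0<1$.
\end{assumption}

Let $\bar w_i=\omega_1+q_i(\omega_0-\omega_1)$ be the mean weight of a job with label $i$. Rearranging Assumption~\ref{asm:hybrid}, as in \cite[Proposition 1]{chs}, gives
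\begin{equation}\label{eq:order}
\omega_1<\bar w_1<\frac{\omega_1}{1-\alpha}<\bar w_0<\omega_0 .
\end{equation}

\paragraph{Model}
All release dates, lengths and labels are known at time zero. In each unit of time, a policy either idles or serves one released job, based on what it has observed so far. A preempted job later resumes without loss. We depart from \cite{chs} by allowing unequal lengths and by not restricting preemption to the moment of revelation. Integer switching times are used only to place the problems in PSPACE and to describe policies by circuits. Our hardness proofs also hold for policies that switch at arbitrary real times.

\paragraph{Objective}
Let $C_j$ be the completion time of job $j$, and let $\OPT$ be the minimum of $\E(\sum_j w_jC_j)$ over all non-anticipating policies. The problem \textsc{Predicted Weights} asks whether $\OPT$ is at most a given rational number. Expected weighted flow time differs from this objective by a known constant, so it defines an equivalent problem.

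\paragraph{A Classical Formulation}
In the problem \textsc{Random Lengths}, every weight equals one. The processing times are independent positive integer random variables, with explicitly listed finite supports and rational probabilities. A policy learns about a processing time only by observing whether the job has completed. The rest of the model is unchanged. This is $1|r_j,pmtn|\E(\sum C_j)$.

\paragraph{Example}
The main numerical illustration in \cite{chs} has $\alpha=0.4$, $\omega_0/\omega_1=20$, a prior probability of urgency of $0.1$, and a common false positive and false negative rate $\varepsilon\leq1/2$. Then $\beta=2/57$, $q_0\geq0.1$ and $q_1=\varepsilon/(9-8\varepsilon)$. Assumption~\ref{asm:hybrid} holds whenever $0<\varepsilon<18/73\approx0.247$.

\begin{proposition}\label{prop:member}
\textsc{Predicted Weights} and \textsc{Random Lengths} belong to PSPACE.
\end{proposition}
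\begin{proof}
The \emph{milestones} of job $j$ are $\alpha p_j$ and $p_j$ in the first problem, and its possible processing times in the second. An \emph{event} is time zero, a release date, or a time at which the service of some job reaches a milestone. Some optimal policy is deterministic and does not idle after the last release date, so all relevant times have polynomially many bits.

Between consecutive events, nothing is observed and no job completes. The behavior of the policy there can be summarized by the time of the next event and the service given to each job. A summary is feasible if it serves only available jobs, fits in the elapsed time, skips no release date or milestone, brings at most one job to a milestone, and ends in an event. We evaluate the Bellman recursion over events depth first, enumerating summaries and observations. Its depth is polynomial. After multiplying each conditional cost by the probability of its history, all values have a common denominator with polynomially many bits.
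\end{proof}

\section{Two Weights, Two Stacks: A Verifier in the Backlog}\label{sec:stacks}

\begin{theorem}\label{thm:main}
For all fixed rational parameters satisfying Assumption~\ref{asm:hybrid}, \textsc{Predicted Weights} is PSPACE-complete. This remains true when all lengths and release dates are bounded by a polynomial in the number of jobs.
\end{theorem}

This section contains the combinatorial part of the proof. We pass from PSPACE to a game, from the game to equations on a sliding window, and from these equations to a problem about two stacks.

\subsection{Veto Games}

A job that turns out to be urgent can force the scheduler to act, but a job that turns out to be non-urgent leaves it free. We therefore need a game in which chance acts in only one direction.

\begin{definition}
A \emph{veto game} consists of variables $x_1,\dots,x_{n_0}\in\{0,1\}$, some of which are \emph{exposed}, and equations $\sum_{v\in\mathcal A_\lambda}x_v=1$ for $\lambda=1,\dots,\nu$. The sets $\mathcal A_\lambda$ are nonempty and cover $[n_0]$. A player sets the variables in order. Just before an exposed variable is set, it is \emph{vetoed} independently with probability $q$. The player sees the veto and must then set the variable to $0$. She wins if all equations hold.
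\end{definition}

We use the following form of $\mathrm{IP}=\mathrm{PSPACE}$, with public coins and perfect completeness \cite{lfkn,shamir} (see also \cite[Chapter 8]{ab}). For each language $\mathcal L$ in PSPACE, one can map a string $z$ in polynomial time to a Boolean circuit with some inputs marked as coins. The inputs are set in order. Coins are independent fair bits, and the other inputs are chosen by a player who sees all earlier inputs. If $z\in\mathcal L$, she can make the circuit accept for every outcome of the coins. Otherwise it accepts with probability at most $1/4$ under every strategy.

\begin{lemma}\label{lem:game}
Fix a rational $q\in(0,1)$ and a language $\mathcal L$ in PSPACE. A string $z$ can be mapped in polynomial time to a veto game with at least $|z|$ variables and the following property. If $z\in\mathcal L$, some strategy wins with probability at least $1-2e^{-|z|/32}$. If $z\notin\mathcal L$, every strategy wins with probability at most $1/2$.
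\end{lemma}
\begin{proof}
Replace each fair coin by the parity of a block of consecutive coins, each equal to $0$ with probability $q$. Blocks of logarithmic length bring the joint law of the parities within total variation distance $1/4$ of uniform. A player who sees a parity can sample its block herself, so seeing the block gives no advantage. Completeness is still perfect, and the soundness error is at most $1/2$. Pad the circuit so that it has $\ell\geq\max(|z|,100)$ inputs.

Play $\ell^2$ copies in succession, turning every coin into an exposed variable. Let $Z$ be the total number of vetoes. The new circuit accepts if every copy accepts and at most $\E(Z)+\ell^2/8$ exposed variables are zero. There are at most $\ell^3$ exposed variables, so Hoeffding's inequality gives
$$\mathbb P\left(|Z-\E(Z)|>\ell^2/8\right)\leq2e^{-\ell/32}.$$
If $z\in\mathcal L$, the player sets each exposed variable to $1$ unless it is vetoed, and follows her winning strategy on the other variables. She loses only if $Z>\E(Z)+\ell^2/8$.

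Suppose $z\notin\mathcal L$. Call a copy \emph{clean} if it accepts and all of its exposed zeros were vetoed. A clean copy is a win in the game with biased coins. Each copy is therefore clean with probability at most $1/2$, conditionally on the past. By comparison with a binomial variable, fewer than $2\ell^2/3$ copies are clean, except with probability $e^{-\ell^2/18}$. If all copies accept, each of the other copies contains an unforced exposed zero. Outside the two exceptional events, the number of exposed zeros is then at least
$$\E(Z)-\ell^2/8+\ell^2/3>\E(Z)+\ell^2/8 .$$
The new circuit thus accepts with probability at most $2e^{-\ell/32}+e^{-\ell^2/18}<1/2$.

It remains to express acceptance by equations. Write the circuit with NAND gates. For a gate with inputs $u,v$ and output $y$, add four new variables and the equations
$$t_{00}+t_{01}+t_{10}+t_{11}=1,\quad u+t_{00}+t_{01}=1,\quad v+t_{00}+t_{10}=1,\quad y+t_{11}=1 .$$
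These are solvable exactly when $y=\mathrm{NAND}(u,v)$. Require the output of the circuit to equal $1$. For each unused input $u$, add $u+u'=1$ with $u'$ new. All added variables are unexposed and are set after the inputs.
\end{proof}

\subsection{Sliding Windows}

We write $(l,h]$ for the set of integers $\{l+1,\dots,h\}$.

\begin{lemma}\label{lem:window}
Given a veto game, one can construct in polynomial time an integer $m\geq n_0$, a map $v:[m]\to[n_0]$ that is the identity on $[n_0]$, and equations
\begin{equation}\label{eq:window}
\sum_{i\in(l_t,h_t]}\mu_ix_i=e_t\qquad(t=0,\dots,\tau)
\end{equation}
with the following properties.
\begin{enumerate}[(i)]
\item The integers $\mu_i\geq1$ and $e_t\geq0$ are polynomially bounded.
\item The sequences $(l_t)$ and $(h_t)$ are nondecreasing from $0$ to $m$, with $l_t\leq h_t$, and consecutive pairs $(l_t,h_t)$ differ.
\item A vector $x\in\{0,1\}^m$ satisfies \eqref{eq:window} if and only if $x_i=x_{v(i)}$ for all $i$ and $x_1,\dots,x_{n_0}$ satisfy the equations of the game.
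\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{token} is a pair consisting of a variable and a positive coefficient. We form several rows of tokens. The first row lists $(v,\sum_{\lambda:v\in\mathcal A_\lambda}\lambda)$ for $v=1,\dots,n_0$. The second row replaces the token of $v$ by the tokens $(v,\lambda)$ with $v\in\mathcal A_\lambda$. We then bubble sort by coefficient, writing a new row after each exchange. Only tokens with different coefficients are exchanged. Concatenate all rows, and let $(v(i),\mu_i)$ be the $i$th token.

Any two consecutive rows split into corresponding blocks. Either one old token corresponds to one or more new tokens with the same total coefficient, or two old tokens correspond to the same two in reverse order.

Window $0$ is $(0,0]$, with target $0$. Window $1$ is the first row. To obtain the next window, delete the first remaining block of the old row and append the corresponding block of the new row. Continue until the window is the last row. All these windows have target $1+\dots+\nu$. Finally, for $\lambda=1,\dots,\nu$, delete the tokens of coefficient $\lambda$ and reduce the target by $\lambda$. The last window is $(m,m]$, with target $0$. Properties (i) and (ii) are immediate.

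Equations $0$ and $\tau$ are trivial. Hence \eqref{eq:window} holds exactly when the differences of consecutive equations $1,\dots,\tau$ hold. The sliding steps say that corresponding blocks have equal sums $\sum\mu_ix_i$. A single old token contributes either zero or its whole coefficient, which forces each new token to copy its value. For an exchange with coefficients $\mu\neq\mu'$, the sums $0,\mu,\mu',\mu+\mu'$ are distinct, so both values are again copied. The sliding steps are therefore equivalent to $x_i=x_{v(i)}$ for all $i$. Given this, the deletion for $\lambda$ says that $\lambda\sum_{v\in\mathcal A_\lambda}x_v=\lambda$.
\end{proof}

\subsection{The Two-Stack System}\label{sec:system}

Fix coprime integers $1\leq a<b$. An \emph{item} is either \emph{light}, with mass $a$, or \emph{heavy}, with mass $b$. It has a nonnegative integer \emph{price}, and its \emph{cost} is its mass times its price. Mass and cost are additive over sets of items.

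The system has steps $k=1,\dots,K$. Each step may release items, and has a positive \emph{quota} and a \emph{budget} $c_k$. A \emph{run} removes, in each step, a set of released items whose total mass equals the quota. Let $S_k$ be the set of items removed in the first $k$ steps, and let $Q_k$ be the sum of the first $k$ quotas. The run is \emph{feasible} if $\cost(S_k)\leq c_k$ for every $k$. Later, mass will represent the weight of a job, and cost will represent a small perturbation of its length.

We now encode \eqref{eq:window}. Define
$$g_i=\mu_i\cdot|\{t:i\in(l_t,h_t]\}|,\qquad g=\sum_ig_i,\qquad G=\sum_te_t,\qquad\Gamma=g+1 .$$
The sum of all equations in \eqref{eq:window} is then $\sum_ig_ix_i=G$. Define \emph{offsets} $o_1,\dots,o_{2m}$ and a scale $M$ by
$$o_{2i-1}=\Gamma i,\qquad o_{2i}=\Gamma i+g_i,\qquad M=1+ab\sum_so_s .$$
Define \emph{levels} $y_1>\dots>y_{2m}$ by
$$y_{2m}=0,\qquad y_{2i-1}=y_{2i}+M\mu_i\ \ (1\leq i\leq m),\qquad y_{2i}=y_{2i+1}+M\ \ (1\leq i<m).$$

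\paragraph{Writing Phase}
This phase has rounds $s=1,\dots,2m$. Round $s$ has $R_s\geq b$ light items of price $y_s$, and $a$ heavy items of price $y_s+o_s$. We will choose polynomially bounded integers $R_s$ later.
\begin{itemize}
\item If $R_s>b$, the round begins with a \emph{supply step}. This step releases the light items and has quota $a(R_s-b)$.
\item The round ends with a \emph{choice step}. This step releases all items of the round that are not yet released, and has quota $ab$.
\end{itemize}
Let $\bar c_k$ be the sum, over the first $k$ steps, of the quota of the step times the level of its round. A step $k$ in round $2i-1$ or $2i$ has budget
\begin{equation}\label{eq:budget}
c_k=\bar c_k+ab\left(\Gamma\,\frac{i(i+1)}2+g\right),
\end{equation}
except that the last budget of this phase is reduced by $abG$. Note that $c_k<\bar c_k+M$.

\paragraph{Reading Phase}
This phase releases nothing. It has stages $t=\tau-1,\dots,0$, in that order. Stage $t$ consists of $b(l_{t+1}-l_t)$ steps of quota $a$, followed by $a(h_{t+1}-h_t)$ steps of quota $b$. Let $c^*$ be the total cost of all items. The last step of stage $t$ has budget
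\begin{equation}\label{eq:readbudget}
c^*-ab\,(Y_t-Me_t),\qquad\text{where }Y_t=\sum_{i\leq l_t}y_{2i}+\sum_{i\leq h_t}y_{2i-1}.
\end{equation}
Every other step has budget $c^*$. We fix a polynomially bounded integer $V$ with $V\geq c^*$ and $V\geq|c_k|$ for all $k$. Then $V$ also bounds every price.

\paragraph{Canonical Runs}
A \emph{canonical run} of $x\in\{0,1\}^m$ acts as follows. A supply step removes any $R_s-b$ light items of its round. If $x_i=1$, the choice step of round $2i-1$ removes the heavy items of that round, and the choice step of round $2i$ removes the $b$ remaining light items of that round. If $x_i=0$, the two choices are reversed. Each reading step removes a cheapest remaining item whose mass equals the quota.

Thus variable $i$ leaves behind $b$ light items and $a$ heavy items. Its value is recorded by which of these two groups lies at the higher level.

\begin{lemma}\label{lem:stack}
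\begin{enumerate}[(i)]
\item If $x$ satisfies \eqref{eq:window}, then every canonical run of $x$ is feasible.
\item In every feasible run, each choice step removes either $b$ light items or $a$ heavy items of its own round. Set $x_i=1$ if the choice step of round $2i-1$ removes heavy items, and $x_i=0$ otherwise. Then $x$ satisfies \eqref{eq:window}.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a canonical run of any $x$. The two rounds of variable $i$ contribute $ab(\Gamma i+g_i(1-x_i))$ to $\cost(S_k)-\bar c_k$. All writing budgets but the last are therefore met. The last is met exactly when
\begin{equation}\label{eq:global}
\sum_ig_ix_i\geq G .
\end{equation}
The light items left by variable $i$ have price $y_{2i}+M\mu_ix_i$. The heavy items have price $y_{2i-1}-M\mu_ix_i$ plus an offset. Within each kind, prices decrease with $i$. After stage $t$, the run retains the light items of variables $1,\dots,l_t$ and the heavy items of variables $1,\dots,h_t$. The terms in $x_i$ cancel for $i\leq l_t$, so the retained cost is
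$$ab\left(Y_t-M\sum_{i\in(l_t,h_t]}\mu_ix_i+o\right)\qquad\text{for some }0\leq o<M .$$
By integrality, the budget \eqref{eq:readbudget} is met exactly when
\begin{equation}\label{eq:local}
\sum_{i\in(l_t,h_t]}\mu_ix_i\leq e_t .
\end{equation}
This proves (i).

For (ii), consider any feasible run. Every item available in round $s$ has price at least $y_s$, and every item from an earlier round has price at least $y_s+M$. Removing such an earlier item in a writing step $k$ would give $\cost(S_k)\geq\bar c_k+M>c_k$. Hence each writing step removes only items of its own round. A choice step must then remove mass $ab$ from $b$ light and $a$ heavy items. Since $a$ and $b$ are coprime, it removes all items of one kind and none of the other.

Let $d_i\in\{0,1,2\}$ be the number of rounds among $2i-1$ and $2i$ that remove heavy items. We claim that every $d_i$ equals $1$. Put $P_i=\sum_{j\leq i}j(d_j-1)$. The budget at the end of round $2i$ implies $\Gamma P_i\leq g<\Gamma$, so $P_i\leq0$. The writing phase leaves $b\sum_id_i$ light items. The reading phase has $bm$ steps of quota $a$, and each of them needs a light item. Summation by parts now gives
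$$0\leq\sum_{i=1}^m(d_i-1)=\sum_{i=1}^{m-1}\frac{P_i}{i(i+1)}+\frac{P_m}m .$$
Hence every $P_i$ is zero, which proves the claim. The writing phase is therefore canonical for $x$, and \eqref{eq:global} holds.

Exactly $bm$ light items remain, and the reading steps of quota $a$ use all of them. Each reading step of quota $b$ must then remove one heavy item. At every point, the run thus retains as many items of each kind as the canonical run does. The canonical run retains the most expensive ones, so it too meets every reading budget. This gives \eqref{eq:local} for all $t$, the case $t=\tau$ being trivial. The sum of these inequalities is the reverse of \eqref{eq:global}, so each holds with equality.
\end{proof}

\section{Analysis of the Scheduling Instance}\label{sec:analysis}

\subsection{Checkpoints}

We first make the objective concentrate on a few chosen times. A \emph{base instance} consists of jobs and \emph{checkpoints} $0<D_1<D_2<\cdots$, where checkpoint $k$ has a positive integer multiplier $\kappa_k$. Its lengths and times may be rational.

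Let $L\geq1$ and $B\geq2$ be integers, with $B$ clearing all denominators, including those of the revelation points. The \emph{padded instance} is obtained as follows. Multiply all lengths and times by $B$. At checkpoint $k$, insert a \emph{pause} of length $\kappa_kL$ into the time axis. A base release date $r$ thus becomes $Br+L\sum_{k:D_k\leq r}\kappa_k$. At the start of each unit slot in a pause, release a \emph{blocker} of length one.

A blocker $j$ is \emph{overdue} at time $t$ if $r_j+1\leq t<C_j$. Let $W(t)$ be the total weight of the overdue blockers and the unfinished base jobs, whether released or not. Every schedule satisfies
\begin{equation}\label{eq:integral}
\sum_jw_jC_j=\sum_{\text{blockers }j}w_j(r_j+1)+\int_0^\infty W(t)\,dt .
\end{equation}
For $u\in[0,L)$, let $t_k(u)$ be the time $\kappa_ku$ after the start of pause $k$. Then
\begin{equation}\label{eq:pauses}
\int_{\text{pauses}}W(t)\,dt=\int_0^L\sum_k\kappa_kW(t_k(u))\,du .
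\end{equation}
For fixed $u$, we call the state at time $t_k(u)$ \emph{observation $k$}. It is \emph{regular} if fewer than $B-1$ blockers are overdue.

\begin{lemma}\label{lem:regular}
At a regular observation $k$, the base jobs have received less than $D_k+1$ service in total, and each base job $j$ has received less than $\max(D_k-r_j,0)+1$. Here service and release dates are measured in the units of the base instance.
\end{lemma}
\begin{proof}
Let $t=t_k(u)$, let $t'\leq t$ be an integer, and let $P$ be the amount of pause time in $[t',t]$. More than $P-1$ blockers have their slots inside this interval, and all but at most $B-2$ of them are complete. The base jobs have therefore received less than $(t-t'-P)+B$ service in the interval. Take $t'$ to be zero or the padded release date of $j$, and divide by $B$. A job with $r_j\geq D_k$ has not yet been released.
\end{proof}

Conversely, any policy for the base instance can be \emph{lifted}. We slow it down by the factor $B$, suspend it during pauses, and serve each blocker on release. No blocker is ever overdue, and throughout pause $k$ the base jobs are in the state they had at time $D_k$. If the base policy finishes by time $T$, then outside the pauses $W$ is nonzero for at most $BT$ time.

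\subsection{Building Stacks from Unreliable Predictions}\label{sec:build}

The two-stack system needs items of two dependable masses, whereas every job has a random weight. We will represent a heavy item by an unrevealed job with label $1$. We will represent a light item by the remainder of a job with label $0$ that has been revealed to be non-urgent. The light stack thus consists of false positives. Assumption~\ref{asm:hybrid} will make it costly to depart from this arrangement.

Scale the weights so that $a=\omega_1$ and $b=\bar w_1$ are coprime integers. By \eqref{eq:order}, we have $a<b<\omega_0$, and the constant
$$\sigma=\frac12\min\left\{1,\ \bar w_0-\frac a{1-\alpha},\ a-(1-\alpha)b\right\}$$
is positive. Put $\gamma=\alpha/(1-\alpha)$.

Fix a language $\mathcal L$ in PSPACE and a string $z$. Apply Lemma~\ref{lem:game} with $q=1-(1-q_0)^b$, and then apply Lemma~\ref{lem:window}. Call round $2i-1$ \emph{exposed} if $i\leq n_0$ and $x_i$ is exposed. Build the two-stack system with $R_s=b$ in exposed rounds and $R_s=bm$ in all other rounds. Let
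$$N=\left\lceil(V+1)\max\{1/\alpha,\ 2/\sigma,\ 2\gamma a/\sigma\}\right\rceil .$$

The base instance has one job for each item.
\begin{itemize}
\item A heavy item of price $y$ becomes a job with label $1$ and length $b(N+y)$.
\item A light item of price $y$ becomes a job with label $0$ and length $a(N+y)/(1-\alpha)$. This job consists of a \emph{head} of length $\gamma a(N+y)$, after which it is revealed, and a \emph{body} of length $a(N+y)$.
\end{itemize}
We identify jobs with their items, and say that a job belongs to the step that releases it. Let $A_k$ be the total length of the heads in steps $1,\dots,k$, with $A_0=Q_0=0$. The jobs of step $k$ have release date $NQ_{k-1}+A_{k-1}$. Step $k$ has the checkpoint
$$D_k=NQ_k+A_k+c_k,$$
with multiplier $1$. The checkpoints are positive and increasing because $N>2V$.

Let $W_{\max}$ be $\omega_0$ times the number of base jobs, and let $T$ be their total length. Pad the instance with a polynomially bounded $B\geq W_{\max}+2$ and with $L=\lceil8BTW_{\max}/\sigma\rceil$. The denominators that $B$ must clear depend only on $\alpha$. Blockers receive label $1$. The number of jobs, the lengths and the release dates are all polynomial in $|z|$.

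Let $\widehat W(t)$ be obtained from $W(t)$ by replacing the weight of each unrevealed base job by its mean. Whether a job is still unrevealed at a fixed time is independent of its type. Hence, under every policy,
\begin{equation}\label{eq:mean}
\E(\widehat W(t))=\E(W(t)).
\end{equation}
Let $F_k$ be the number of light jobs in steps after $k$. The total mass of all items is $Q_K$, and the intended value of $\widehat W$ at observation $k$ is
$$U_k=Q_K-Q_k+(\bar w_0-a)F_k\in[0,W_{\max}].$$

Fix a policy and $u\in[0,L)$. At observation $k$, let $S_k$ be the set of completed base jobs, and define three counts:
\begin{itemize}
\item $n_1$ is the number of unrevealed light jobs in steps $1,\dots,k$;
\item $n_2$ is the number of revealed, unfinished heavy jobs;
\item $n_3$ is the number of revealed, unfinished light jobs that are urgent.
\end{itemize}
Call the observation \emph{perfect} if it is regular, $n_1=n_2=n_3=0$, $\mass(S_k)=Q_k$ and $\cost(S_k)\leq c_k$.

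\begin{lemma}\label{lem:deficit}
At a regular observation $k$, no job of a later step is revealed. In every realization, $\widehat W(t_k(u))\geq U_k$. If observation $k$ is not perfect, then $\widehat W(t_k(u))\geq U_k+\sigma$.
\end{lemma}
\begin{proof}
If the observation is not regular, the overdue blockers alone weigh at least $B-1\geq U_k+1$. Suppose that it is regular. A job $j$ of a later step has $D_k-r_j\leq V$. By Lemma~\ref{lem:regular}, it has received less than $V+1\leq\alpha N\leq\alpha p_j$ service, so it is unrevealed.

Comparing each unfinished job's contribution to $\widehat W$ with its mass gives
\begin{equation}\label{eq:weightcount}
\widehat W(t_k(u))-U_k\geq Q_k-\mass(S_k)+(\bar w_0-a)n_1-(b-a)n_2+(\omega_0-a)n_3 .
\end{equation}
The completed bodies and heavy jobs have total length $N\mass(S_k)+\cost(S_k)$. The completed heads have total length at least $A_k-\gamma a(N+V)n_1$. The revealed, unfinished heavy jobs have received at least $\alpha bNn_2$ service. Lemma~\ref{lem:regular} therefore gives
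\begin{equation}\label{eq:workcount}
N\mass(S_k)+\cost(S_k)-\gamma a(N+V)n_1+\alpha bNn_2<NQ_k+c_k+1 .
\end{equation}
Substitute \eqref{eq:workcount} into \eqref{eq:weightcount}, and use $a+\gamma a=a/(1-\alpha)$ and $\omega_0-a\geq1$:
\begin{align*}
\widehat W(t_k(u))-U_k&\geq\left(\bar w_0-\frac a{1-\alpha}-\frac{\gamma aV}N\right)n_1+\bigl(a-(1-\alpha)b\bigr)n_2+n_3-\frac{V+1}N\\
&\geq\frac{3\sigma}2(n_1+n_2+n_3)-\frac\sigma2 .
\end{align*}
This is at least $\sigma$ unless all three counts vanish. If they do, \eqref{eq:workcount} and integrality leave two cases. Either $\mass(S_k)\leq Q_k-1$, and the right side of \eqref{eq:weightcount} is at least $1$. Or $\mass(S_k)=Q_k$ and $\cost(S_k)\leq c_k$, so that the observation is perfect and the right side is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Membership is Proposition~\ref{prop:member}. For hardness, we may assume that $|z|$ exceeds any fixed constant. Define
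$$Z_0=\sum_{\text{blockers }j}b(r_j+1)+L\sum_kU_k .$$
We show that $\OPT\leq Z_0+L\sigma/4$ if $z\in\mathcal L$, and that $\OPT\geq Z_0+L\sigma/2$ otherwise.

\begin{enumerate}[i]
\item $z\in\mathcal L$. We describe a base policy that follows a canonical run, one step after another. In a supply step, it processes all the new heads and then completes $R_s-b$ of the new bodies, leaving $b$ non-urgent jobs whenever possible. In an exposed round, it processes the $b$ heads and declares a veto if any of these jobs is urgent. These vetoes are independent and have probability $q$. The policy chooses $x_1,\dots,x_{n_0}$ by the strategy of Lemma~\ref{lem:game}, and sets $x_i=x_{v(i)}$ for $i>n_0$. A veto forces $x_i=0$, so the urgent light jobs are completed in their own choice step.

Step $k$ ends at time $NQ_k+A_k+\cost(S_k)$. This is no earlier than the release date for step $k+1$, so the policy never idles and finishes at time $T$.

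Suppose that the player wins and that every supply step leaves $b$ non-urgent jobs. By Lemmas~\ref{lem:window} and~\ref{lem:stack}, step $k$ ends by $D_k$, and at most $V$ earlier. This spare time is too short to reveal or complete another job. The lifted policy therefore has $\widehat W=U_k$ throughout pause $k$.

Splitting the jobs of a supply step into $b$ groups of $m$ shows that the step fails with probability at most $bq_0^m$. The total failure probability is thus at most $\delta=2e^{-|z|/32}+2mbq_0^m$. By \eqref{eq:integral}--\eqref{eq:mean},
$$\OPT\leq Z_0+BTW_{\max}+LKW_{\max}\delta\leq Z_0+L\sigma/4 .$$
The last inequality holds for large $|z|$, since $KW_{\max}$ is polynomial and $\delta$ is exponentially small.

\item $z\notin\mathcal L$. Fix any policy and any $u\in[0,L)$. We claim that the probability that all observations are perfect is at most $1/2$.

A player of the veto game can simulate the policy. At the outset, she samples all types except those of the light jobs in exposed rounds. When she reaches an exposed variable $x_i$, she samples the types of the light jobs of round $2i-1$. She conditions on at least one being urgent if $x_i$ is vetoed, and on none being urgent otherwise. This gives the types their correct joint distribution.

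To choose any $x_i$, she advances the simulation to the observation for the choice step of round $2i-1$. She plays $1$ if the heavy jobs of that round are complete and there is no veto, and plays $0$ otherwise. If the simulation ever needs a type that she has not yet sampled, she abandons it and plays zeros.

Consider a realization in which all observations are perfect. By Lemma~\ref{lem:deficit}, the simulation is never abandoned, and the sets $S_k$ form a feasible run. If $x_i$ is vetoed, then $n_1=n_3=0$ implies that an urgent light job is completed in the choice step of round $2i-1$. By Lemma~\ref{lem:stack}, that step removes only light items. The player's moves therefore agree with the vector in Lemma~\ref{lem:stack}(ii), and she wins by Lemma~\ref{lem:window}. Private randomness cannot raise her winning probability, so Lemma~\ref{lem:game} proves the claim.

Lemma~\ref{lem:deficit} and \eqref{eq:mean} now give $\sum_k\E(W(t_k(u)))\geq\sum_kU_k+\sigma/2$. Integrating over $u$ and applying \eqref{eq:integral} and \eqref{eq:pauses} yields $\OPT\geq Z_0+L\sigma/2$.\qedhere
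\end{enumerate}
\end{proof}

\section{Extensions}\label{sec:extensions}

\subsection{Random Processing Times}

\begin{theorem}\label{thm:sizes}
\textsc{Random Lengths} is PSPACE-complete. This remains true when each processing time takes at most two values, and all processing times, release dates and denominators of probabilities are bounded by a polynomial in the number of jobs.
\end{theorem}

We need substitutes for weights and for vetoes. Consider a job that completes after $p$ units of service with probability $\pi$, and is otherwise extremely long. As its index $\pi/p$ suggests \cite{sevcik}, it behaves like a job of length $p$ and weight $\pi$. For a veto, we use a small job that may overrun. The overrun delays one other job past a checkpoint, and it is cheaper to delay a light job than a heavy one. When there is no overrun, a filler absorbs the spare time so that it cannot be used to relax later budgets.

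\begin{proof}
Membership is Proposition~\ref{prop:member}. For hardness, apply Lemma~\ref{lem:game} with $q=1/2$, and then Lemma~\ref{lem:window}. Build the two-stack system with $a=1$, $b=2$ and every $R_s=2$. There are no supply steps. Call the choice step of round $2i-1$ \emph{exposed} if $i\leq n_0$ and $x_i$ is exposed.

\medskip\noindent\emph{The instance.}
Put $\eta=2V+1$, $N=(2m+2)\eta$ and $\theta=1/(4m)$. Each base job $j$ has a \emph{first part}. With probability $\pi_j$, the job ends there. Otherwise it has a \emph{tail}, whose length we specify after padding. Besides its items, each exposed step has one \emph{coin job} and one \emph{filler}. All random choices are independent.

\begin{center}
\begin{tabular}{|l|c|c|}\hline
job & length of first part & $\pi_j$\\\hline
light item of price $y$ & $N+y$ & $1/2$\\
heavy item of price $y$ & $2(N+y)$ & $1$\\
coin job & $\eta$ or $2\eta$, equally likely & $1$\\
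filler & $\eta$ & $\theta$\\\hline
\end{tabular}
\end{center}

A coin job of length $2\eta$ represents a veto. Let $f_k\leq m$ be the number of exposed steps among the first $k$, and let $z_k$ be the number of their coin jobs that have length $\eta$. Let $n$ be the number of base jobs. The jobs of step $k$ are released at time $NQ_{k-1}+2\eta f_{k-1}$. Every step has a \emph{main} checkpoint $D_k$, and every exposed step also has an \emph{early} checkpoint $D_k'$:
$$D_k=NQ_k+2\eta f_k+c_k,\qquad D_k'=NQ_k+2\eta f_k-\eta+V .$$
With $D_0=0$, the main checkpoints increase and $D_{k-1}<D_k'<D_k$. Main checkpoints have multiplier $(mn+1)/\theta$, and early checkpoints have multiplier $1$. Let $\kappa$ be the sum of all multipliers.

Put $T=NQ_K+2\eta f_K+V$, and pad with $B=n+2$ and $L=32nBT$. The pauses have total length $\Lambda=\kappa L$, and all of them end by time $BT+\Lambda$. In the padded instance, every tail has length $X=BT+(n+1)\Lambda$. Each processing time has at most two values, and all job data are polynomially bounded.

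\medskip\noindent\emph{Accounting for tails.}
For the analysis, give weight $0$ to the jobs that have tails and weight $1$ to all others. Define $W(t)$ using these weights. Let $H\leq n$ be the number of jobs with tails. The $i$th of them to complete does so no earlier than $iX$. If all blockers are complete by time $X$, it does so no earlier than $iX+\Lambda$. Otherwise some blocker is overdue throughout $[BT+\Lambda,X)$, which adds $n\Lambda\geq H\Lambda$ to the integral of $W$ outside the pauses. In both cases, \eqref{eq:integral} gives
\begin{equation}\label{eq:tails}
\sum_jC_j\geq\sum_{\text{blockers }j}(r_j+1)+\sum_{i=1}^H(iX+\Lambda)+\int_{\text{pauses}}W(t)\,dt .
\end{equation}
Conversely, suppose that a base policy completes all first parts by time $T$. Lift it, and process the tails consecutively from time $BT+\Lambda$. The resulting cost exceeds the right side of \eqref{eq:tails} by at most $2nBT=L/16$.

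Let $\widehat W(t)$ be the number of overdue blockers plus the sum of $\pi_j$ over base jobs with unfinished first parts. Whether a job's first part is unfinished at time $t$ is independent of whether that job has a tail. Thus \eqref{eq:mean} holds again.

\medskip\noindent\emph{Main observations.}
Fix a policy and $u\in[0,L)$. Define the reference values
$$U_k=\sum_j\pi_j-\frac{Q_k}2-f_k-\theta z_k,\qquad
U_k'=U_k+\begin{cases}1/2&\text{if step $k$ has a veto,}\\\theta&\text{otherwise,}\end{cases}$$
for the main and early observations, respectively. They lie in $[0,n]$ and depend only on the coin jobs. The \emph{excess} of an observation is $\widehat W$ minus its reference value. An irregular observation has excess at least $B-1-n=1$.

Let $S_k$ be the set of items whose first parts are complete at main observation $k$. Call this observation \emph{perfect} if it is regular, $\mass(S_k)=Q_k$, $\cost(S_k)\leq c_k$, all $f_k$ coin jobs are complete, and exactly $z_k$ fillers have completed their first parts. A perfect observation has nonnegative excess. We claim that every other main observation has excess at least $\theta$.

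We may assume that the observation is regular. By Lemma~\ref{lem:regular}, each job of a later step has received less than $V+1\leq\eta$ service. Its first part is unfinished, and nothing has been learned about it. The bound on total service also gives $\mass(S_k)\leq Q_k$, since $N\geq2\eta m+V+1$. If $\mass(S_k)<Q_k$, or if one of the $f_k$ coin jobs is unfinished, the excess is at least $1/2-m\theta\geq\theta$.

Otherwise the coin jobs have used $(2f_k-z_k)\eta$ service. If $\varphi$ fillers have completed their first parts, Lemma~\ref{lem:regular} gives
$$\eta(\varphi-z_k)+\cost(S_k)<c_k+1\leq\eta .$$
Hence $\varphi\leq z_k$. If $\varphi<z_k$, the excess is at least $\theta$. If $\varphi=z_k$, then $\cost(S_k)\leq c_k$ and the observation is perfect. This proves the claim.

\medskip\noindent\emph{Early observations.}
Suppose that all main observations are perfect, so that the sets $S_k$ form a feasible run. Consider an exposed step $k$ whose early observation is regular. The first parts complete at main observation $k$ have total length at least $NQ_k+2\eta f_k\geq D_k'+1$. By Lemma~\ref{lem:regular}, one of them, say that of job $j$, is unfinished at the early observation. At that observation, therefore, $\widehat W\geq U_k+\pi_j$.

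The first part of $j$ completes between main observations $k-1$ and $k$, where observation $0$ means time zero. Thus $j$ is an item removed in step $k$, the coin job of step $k$, or a filler. It can be a filler only if $z_k>z_{k-1}$, that is, only if there is no veto. Hence $\pi_j\geq\theta$ always, $\pi_j\geq1/2$ under a veto, and $\pi_j=1$ if the step removes the heavy item despite a veto. The early observation has nonnegative excess, and in the last case its excess is at least $1/2$. Both conclusions also hold for irregular early observations.

\medskip\noindent\emph{The gap.}
Let $\Delta(u)$ be the sum of all excesses, each times its multiplier. There are at most $m$ early observations, and each has excess at least $-n$. If some main observation is imperfect, then $\Delta(u)\geq(mn+1)-mn=1$. We conclude that $\Delta(u)\geq0$ always. Moreover, $\Delta(u)\geq1/2$ unless all main observations are perfect and every vetoed step removes light items.

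Define
$$Z_0=\sum_{\text{blockers }j}(r_j+1)+\E\left(\sum_{i=1}^H(iX+\Lambda)\right)+L\,\E\left(\frac{mn+1}\theta\sum_kU_k+\sum_{k\text{ exposed}}U_k'\right).$$
This number is computable in polynomial time, since its second term involves only the first two moments of a sum of independent indicators.

Suppose $z\notin\mathcal L$. A player simulates the policy as in the proof of Theorem~\ref{thm:main}. She samples the tails herself and takes the length of each coin job from the corresponding veto. At a regular main observation, nothing has been learned about later coin jobs. By Lemmas~\ref{lem:window} and~\ref{lem:stack}, she wins whenever all main observations are perfect and every vetoed step removes light items. This event thus has probability at most $1/2$, so $\E(\Delta(u))\geq1/4$ for every $u$. Equations \eqref{eq:pauses}, \eqref{eq:mean} and \eqref{eq:tails} give $\OPT\geq Z_0+L/4$.

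Suppose $z\in\mathcal L$. Follow the canonical run given by the strategy of Lemma~\ref{lem:game}, processing only first parts. In an exposed step, process the coin job, then the chosen items, and then the filler if there is no veto. Step $k$ ends at time $NQ_k+2\eta f_k+\cost(S_k)$, so the policy never waits for a release. After time $D_K$ and the end of the last step, process the unused fillers.

If the player wins, each step $k$ ends by $D_k$, and at most $V<\eta$ earlier. At an early checkpoint, exactly the last job of the step is unfinished. This job is the filler if there is no veto, and a light item otherwise. Every excess of the lifted policy is then zero. If she loses, we still have $\Delta(u)\leq n\kappa$.

All first parts other than the unused fillers are complete by time $T$. The unused fillers need at most $m\eta$ further time, and $m\eta\leq T/2$. The converse to \eqref{eq:tails} therefore applies with $3T/2$ in place of $T$, and its error term becomes $3nBT=3L/32$. For large $|z|$,
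$$\OPT\leq Z_0+\frac{3L}{32}+2e^{-|z|/32}n\kappa L\leq Z_0+\frac L8 .$$
This completes the reduction.
\end{proof}

\subsection{The Size of Optimal Policies}

A stochastic problem can have a simple optimal policy whose exact value is hard to compute. The gaps in our reductions let us rule this out. Say that a Boolean circuit \emph{implements} a policy if it maps the current time and the observed history to the next action.

\begin{corollary}\label{cor:circuits}
Consider \textsc{Predicted Weights} under Assumption~\ref{asm:hybrid}, or \textsc{Random Lengths}, with job data written in unary.
\begin{enumerate}[(i)]
\item Unless $\mathrm P=\mathrm{PSPACE}$, there is no fully polynomial-time approximation scheme for $\OPT$.
\item Unless $\mathrm{PSPACE}=\mathrm{MA}$, there is no polynomial bound, in terms of the instance size, on the size of the smallest circuit that implements an optimal policy.
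\end{enumerate}
\end{corollary}
\begin{proof}
In both reductions, $\OPT$ is polynomially bounded and the two cases are separated by at least $1$. This proves (i).

For (ii), suppose that such a bound exists. Merlin sends a circuit for the instance produced from $z$. Arthur treats illegal actions as idling. After the last release date, he replaces idling by service of the first unfinished job. This defines a non-anticipating policy with polynomially bounded duration and cost, and it does not alter an optimal policy. Polynomially many simulations estimate its expected cost to within $1/3$ with high probability. Arthur accepts if the estimate lies below the midpoint of the gap. If $z\in\mathcal L$, a circuit for an optimal policy passes. If $z\notin\mathcal L$, every circuit fails with high probability. Hence $\mathcal L\in\mathrm{MA}$.
\end{proof}

Part (ii) covers every priority rule that can be evaluated efficiently from a table of polynomial size. The table may depend on the whole instance, including future arrivals, and may take arbitrarily long to compute.

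\section{Discussion and Future Directions}\label{sec:discussion}

The $\beta$-threshold rule makes each decision by comparing two jobs. With unequal lengths and release dates, a decision also determines what remains in the backlog, and later arrivals can make the value of that backlog depend on an arbitrary polynomial-space computation. One machine and independent two-point uncertainty suffice for this, whether the uncertainty concerns urgency or length.

Our results concern exact and very nearly exact optimization. The relative gap is inverse polynomial, so the results are compatible with good approximation guarantees such as that of \cite{mv}. They do not determine the competitive ratio of the threshold rule under online arrivals, which is a question raised in \cite{chs}.

Three restrictions in Theorem~\ref{thm:main} deserve further study. First, the proof uses both sides of Assumption~\ref{asm:hybrid}, so it does not cover the nonpreemptive and preemptive regimes of \cite{chs}. Second, our policy carries spare time across a checkpoint by interrupting a job at an arbitrary point. The model that permits preemption only at the moment of revelation would need a different construction. Third, we store information in job lengths. With unit lengths and a classifier that reports a separate probability for each job, one could try to store it in those probabilities instead.

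\end{document}
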